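# Distribution-free calibration with injective maps: impossibility by comparing volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Podkopaev and Ramdas proved that no injective post-hoc calibration algorithm is asymptotically calibrated in the distribution-free sense. Their proof passes through confidence intervals, prediction sets, a resampling construction and a measure extension theorem. We give a direct proof, about ten lines long, that uses none of these and cites no other result. On $N$ feature values, an algorithm has only polynomially many possible outputs. A calibration guarantee forces exponentially small neighborhoods of these outputs to cover the cube $[0,1]^N$, which is impossible. The argument gives a larger lower bound than the original and applies to every scoring function with infinite range. As a supplement, we find exactly which guarantees randomized injective algorithms can achieve.

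## 1 Introduction

Consider a feature $X\in\mathcal X$, a label $Y\in\{0,1\}$, and a predictor $f:\mathcal X\to[0,1]$. Calibration asks that the scores of $f$ behave like probabilities:

$$\mathbb E[Y\mid f(X)]\approx f(X).$$

Trained models often lack this property. A common repair is to pass the scores through a map fitted on held-out data. In Platt scaling, temperature scaling and beta calibration, this map is injective under the usual parameter constraints. Gupta, Podkopaev and Ramdas [6, Theorem 3] showed that no such method has a calibration error bound that vanishes with the sample size and holds for all distributions. This paper gives a simpler proof of their theorem.

**Post-hoc calibration setup.** We work in the setting of [6]. The predictor $f$ is fixed. A calibration set $\mathcal D_n=\{(X_i,Y_i)\}_{i\in[n]}$, where $[n]=\{1,\dots,n\}$, and a test point $(X,Y)$ are sampled i.i.d. from a distribution $P$. An algorithm $\mathcal A$ is a map that returns a new predictor $h_n=\mathcal A(\mathcal D_n,f)$. Measurability is assumed throughout.

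We use the observation of [6] that an injective map leaves conditional expectations unchanged. Treating the possible outputs of a learner as a cover is an idea of Benedek and Itai [3], and bounding the size of a cover by volume is classical [8]. Section 5 discusses further work. The proofs are given in full in the Appendix.

## 2 Approximate and asymptotic calibration

The definitions below are those of [6].

**Definition 1 (Approximate calibration).** A fixed predictor $h$ is *$(\varepsilon,\alpha)$-calibrated* under $P$ if

$$P\big(|\mathbb E[Y\mid h(X)]-h(X)|\le\varepsilon\big)\ge1-\alpha.$$

The corresponding distribution-free guarantee for an algorithm also averages over the calibration set:

$$P^{n+1}\big(|\mathbb E[Y\mid h_n(X)]-h_n(X)|\le\varepsilon\big)\ge1-\alpha\qquad\text{for every }P.\tag{1}$$

As in [6], the inner expectation is over the test point, with the fitted function $h_n$ held fixed.

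**Definition 2 (Asymptotic calibration).** $\mathcal A$ is *distribution-free asymptotically calibrated* if there are $\alpha\in(0,1/2)$ and numbers $\varepsilon_n\to0$ such that (1) holds with $\varepsilon=\varepsilon_n$ for all $n$ and all $f$.

**Definition 3 (Injective algorithm).** $\mathcal A$ is *injective* if its output always has the form $h_n=m_n\circ f$ for an injective map $m_n:[0,1]\to[0,1]$.

The map $m_n$ need not be monotone, continuous or parametric, and it may depend on the data in any way.

We assume that some predictor on $\mathcal X$ has infinite range. This is weaker than the assumption implicit in [6], whose proof chooses a predictor with a whole interval in its range. Some such assumption is needed: if $\mathcal X$ is a single point, injectivity places no restriction on $h_n$, and the average label is asymptotically calibrated.

## 3 Impossibility of injective post-hoc calibration

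### 3.1 A lower bound at every sample size

**Theorem 1.** *Fix $n\ge1$, $\varepsilon\ge0$, $\alpha\in[0,1)$, and a predictor $f$ with infinite range. If an injective algorithm satisfies (1), then*

$$\varepsilon\ \ge\ \tfrac12\cdot2^{-1/(1-\alpha)}.\tag{2}$$

The proof is in Appendix A. For intuition, take $\alpha=1/2$. Let $X$ be uniform on $N$ points with distinct scores, and let $p\in[0,1]^N$ list their label probabilities. Whatever $p$ is, the algorithm sees one of the same $(2N)^n$ calibration sets. By injectivity, an output is calibrated exactly when it is within $\varepsilon$ of $p$ in at least half of the coordinates. The vectors $p$ served by any one output have volume at most $2^N(2\varepsilon)^{N/2}=(8\varepsilon)^{N/2}$. For $\varepsilon<1/8$ and large $N$, polynomially many such sets cannot fill the cube.

In Definition 2 we have $\alpha<1/2$, so (2) gives $\varepsilon_n\ge1/8$ for every $n$. This is the theorem we set out to prove.

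**Corollary 1 (Gupta, Podkopaev and Ramdas [6, Theorem 3]).** *No injective post-hoc calibration algorithm is distribution-free asymptotically calibrated.*

### 3.2 Relation to the original argument

The proof in [6] has four stages.

1. The calibration guarantee is rewritten as a confidence interval for $\mathbb E[Y\mid f(X)]$.
2. This interval is shown to cover $Y$ itself when $f(X)$ is nonatomic. The argument draws a large auxiliary sample and compares resampling from it with and without replacement.
3. Covering both targets is shown to force a wide interval when the labels are fair coins.
4. Ershov's measure extension theorem supplies a distribution for which $f(X)$ is nonatomic.

Appendix A replaces all four stages by one volume inequality, and the conclusion is stronger in three ways.

**A larger constant.** The original proof gives $\varepsilon\ge(1-2\alpha)/4$, which vanishes at $\alpha=1/2$. The bound (2) is positive for all $\alpha<1$. It is also never smaller: since $2^{-t}\ge1-t$ for $t\ge0$, for $\alpha\le1/2$ we have

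$$\tfrac12\cdot2^{-1/(1-\alpha)}=\tfrac14\cdot2^{-\alpha/(1-\alpha)}\ \ge\ \tfrac14\Big(1-\frac{\alpha}{1-\alpha}\Big)\ \ge\ \tfrac14(1-2\alpha).$$

**Weaker hypotheses.** The range of $f$ may be countably infinite, and $\mathcal X$ needs no topology. The guarantee (1) is used only for finitely supported $P$.

**Failure on every calibration set.** Suppose $\varepsilon$ violates (2). The proof yields a distribution on finitely many feature values for which *no* calibration set of size $n$ on those values produces an $(\varepsilon,\alpha)$-calibrated output. This includes calibration sets chosen by someone who knows $P$.

The link between confidence intervals and prediction sets in stage 2 [6, Theorem 2] is of independent interest. We bypass it and do not reprove it.

## 4 Guarantees that injective algorithms can achieve

This section is not needed for Theorem 1 or Corollary 1. It shows that the same count of outputs gives a sharp answer, even for a larger class of algorithms. A *randomized* injective algorithm also receives a seed $U$ independent of the data. The probability in (1) then includes $U$, while the inner expectation still holds $h_n$ fixed.

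**Theorem 2.** *Fix $n\ge1$, $\varepsilon>0$, $\alpha\in[0,1)$, and a predictor $f$ with infinite range. A randomized injective algorithm satisfying (1) exists if and only if*

$$1-\alpha\ \le\ \frac1{\lfloor1/(2\varepsilon)\rfloor+1}.$$

*When one exists, it can be chosen to ignore the calibration data.*

The proof, in Appendix B, replaces the cube by a grid. For $\alpha<1/2$ the condition reads $\varepsilon>1/2$, so Corollary 1 also holds for randomized algorithms. At every level $\alpha$, calibration data do nothing to improve the best distribution-free guarantee in this class.

## 5 Other related work

The resampling construction in [6] follows Barber [2, Theorem 1] and Vovk, Gammerman and Shafer [12, Proposition 5.1]. We know of two later treatments of the impossibility result, both in terms of expected calibration error (ECE). Angelopoulos, Barber and Bates [1, Theorem 12.7] prove a finite-sample version by reducing it to their hardness results for distribution-free regression. Rossellini et al. [10, Theorem 4.1] bound the effective support size of the output of any procedure with a distribution-free ECE guarantee, and they deduce the theorem of [6] from this bound. Both results constrain an algorithm's behavior under a prescribed distribution, which ours does not. Corollary 1 requires only one bad distribution for each $n$, and this is why a covering argument suffices.

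Another possible route starts from the no-free-lunch theorems for classification [4, Chapter 7; 11, Theorem 5.1]. Their proofs, like the resampling argument, average over labelings jointly with the sample and must control the event that the test point has already been seen. Appendix A involves no such event and no independence argument. All it uses about the calibration set is the number of values it can take.

Benedek and Itai [3] turned a learner into a finite cover in their study of learning under a fixed distribution, and Hopkins et al. [7] use a similar device. Lu, Noarov and Roth [9] also exploit singleton level sets on a finite domain, in lower bounds for calibrated multiaccuracy. We claim no novelty for these techniques. Our contribution is the covering proof of Corollary 1, together with the exact threshold in Theorem 2. To our knowledge, neither has appeared before.

## 6 Conclusion

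The impossibility of distribution-free injective calibration follows from counting the outputs of an algorithm and comparing volumes.

**Takeaway message.** An injective recalibrator must estimate a separate probability for every score, and $n$ observations cannot describe arbitrarily many probabilities. Binning avoids the obstruction by merging scores, so that only a few averages need to be estimated.

## 7 Broader impact

These are worst-case results, and they do not say that scaling methods perform poorly on typical data. They say that an informative guarantee of the form (1) for such a method must restrict the distribution. Anyone relying on such a guarantee should check that restriction.

# Appendix

## A Proof of Theorem 1

We may assume $2\varepsilon\le1$, since otherwise (2) holds. Choose $x_1,\dots,x_N$ with distinct scores $f(x_j)$. For $p\in[0,1]^N$, let $P_p$ make $X$ uniform on these points, with $P_p(Y=1\mid X=x_j)=p_j$. There are $(2N)^n$ calibration sets on these points. Hence the outputs of $\mathcal A$ on them form a set $H$ of at most $(2N)^n$ predictors, and $H$ does not depend on $p$.

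By injectivity, each $h\in H$ takes distinct values at $x_1,\dots,x_N$, so $\mathbb E_{P_p}[Y\mid h(X)=h(x_j)]=p_j$. The probability in (1) under $P_p$ is therefore a weighted average, over $h\in H$, of

$$r(h,p):=\frac1N\,\#\{j\in[N]:|p_j-h(x_j)|\le\varepsilon\}.$$

So for every $p$, some $h\in H$ has $r(h,p)\ge1-\alpha$. In other words, $[0,1]^N$ is covered by the boxes

$$\{p\in[0,1]^N:\ |p_j-h(x_j)|\le\varepsilon\text{ for all }j\in J\},\qquad h\in H,\quad J\subseteq[N],\quad|J|\ge(1-\alpha)N.$$

There are at most $(2N)^n2^N$ boxes, each of volume at most $(2\varepsilon)^{(1-\alpha)N}$. Thus

$$1\ \le\ (2N)^n\,2^N\,(2\varepsilon)^{(1-\alpha)N}.$$

Taking $N$-th roots and letting $N\to\infty$ gives $1\le2(2\varepsilon)^{1-\alpha}$, which is (2). $\qquad\blacksquare$

## B Proof of Theorem 2

Put $k=\lfloor1/(2\varepsilon)\rfloor+1$, so that $k-1\le1/(2\varepsilon)<k$.

**Sufficiency.** Let $U$ be uniform on $[k]$, let $\gamma=\min\{\varepsilon-\frac1{2k},\frac1{2k}\}>0$, and set

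$$m_n(z)=\frac{2U-1}{2k}+\gamma z.$$

This maps $[0,1]$ injectively into itself, so $\mathbb E[Y\mid h_n(X)]=\mathbb E[Y\mid f(X)]$. The latter is independent of $U$, and hence lies in $[\frac{U-1}k,\frac Uk]$ with probability at least $1/k$. On that event, its distance from $h_n(X)$ is at most $\frac1{2k}+\gamma\le\varepsilon$. So (1) holds whenever $1-\alpha\le1/k$.

**Necessity.** There is nothing to prove if $k=1$, so let $k\ge2$. Keep the notation of Appendix A, and write $H_u$ for the set of at most $(2N)^n$ outputs when the seed is $u$. Conditioning on the seed, (1) gives

$$1-\alpha\ \le\ \mathbb E_U\max_{h\in H_U}r(h,p)\qquad\text{for every }p\in[0,1]^N.\tag{3}$$

Draw $p_1,\dots,p_N$ independently and uniformly from the $k$-point grid $\{0,\frac1{k-1},\dots,1\}$. The grid spacing is at least $2\varepsilon$. A number within $\varepsilon$ of two grid points must therefore be one of the $k-1$ midpoints of adjacent grid points.

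Fix $u$ and $h\in H_u$. The values $h(x_j)$ are distinct, so at most $k-1$ of them are midpoints. For every other $j$, the event $|p_j-h(x_j)|\le\varepsilon$ has probability at most $1/k$. Thus $r(h,p)$ is an average of $N$ independent indicators, and its mean is at most $1/k+k/N$.

Hoeffding's inequality [5, Theorem 1] states that an average of $N$ independent $[0,1]$-valued random variables exceeds its mean by $\delta>0$ or more with probability at most $e^{-2N\delta^2}$. A union bound over $H_u$, together with $r\le1$, gives

$$\mathbb E_p\max_{h\in H_u}r(h,p)\ \le\ \frac1k+\frac kN+\delta+(2N)^ne^{-2N\delta^2}\qquad\text{for every }u.$$

Averaging (3) over $p$ shows that $1-\alpha$ is at most the right-hand side. Letting $N\to\infty$ and then $\delta\to0$ yields $1-\alpha\le1/k$. $\qquad\blacksquare$
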